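# Fuzzy Regression Discontinuity with Symmetric Errors: Minimax Accuracy with a Weak or Absent First Stage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Zhan (2022) use symmetric errors to improve constant factors in regression discontinuity (RD) estimation. We ask what symmetry is worth in a fuzzy design whose first stage may be weak or absent. Suppose the structural error is symmetric with a positive characteristic function, as in all five of their benchmark distributions, and let selection into treatment be arbitrary. We construct a uniformly valid confidence set that shrinks even when the treatment probability has no jump. In that case the minimax error is asymptotically $\pi/\sqrt{\log n}$ for standard normal errors and $2\sqrt3\,\pi/\log n$ for $t_3$ errors. For Laplace errors it is $n^{-1/4}$ up to a logarithmic factor. With a jump of size $d$, the minimax rate is the smaller of this rate and $n^{-2/5}/d$. One estimator attains these bounds without knowing the error distribution.

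## 1 Introduction

In a fuzzy regression discontinuity (RD) design, the effect of a binary treatment is estimated by dividing the jump in the mean outcome at a cutoff by the jump in the treatment probability (Hahn, Todd and van der Klaauw, 2001). With twice differentiable regression functions and a first-stage jump $d$, this ratio has error of order $n^{-2/5}/d$. For small $d$, the leading methods invert tests of the Anderson–Rubin type (Feir, Lemieux and Marmer, 2016; Noack and Rothe, 2024). Their confidence sets remain valid, but stop shrinking once $d$ is of order $n^{-2/5}$. Under conditional mean restrictions alone, no valid set can shrink uniformly over weak designs (see Dufour, 1997).

Huang and Zhan (2022) bring the shape of the error distribution into RD. They assume symmetric errors, apply the local composite quantile regression of Kai, Li and Zou (2010), and tabulate its efficiency for five error distributions. For fuzzy designs they guard against a weak first stage with a null-restricted statistic, which measures the jump in the outcome minus a hypothesized effect times the treatment. Their assumption of a symmetric error with a density cannot hold in the treatment equation, because the treatment is binary. It can hold for the null-restricted outcome. This suggests a question: if that outcome has a symmetric error, how much does the first stage still matter?

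We give a minimax answer in three parts. First, we show that a wrong value of the effect reverses the sign of a simple statistic at one particular frequency. This gives a confidence set that shrinks with no first stage and no model of selection. Second, we determine the minimax error as a function of $d$. For four of the five distributions of Huang and Zhan we obtain the exact rate, and the exact constant when the first stage is weak. For the Laplace distribution our bounds differ by a factor $(\log n)^{1/4}$. The tail of the error's characteristic function determines the rate of convergence. Third, we extend the exact results to effects that vary with the running variable, and show that a nondegeneracy condition on selection gives a root-$n$ rate.

Several literatures are related. Endogenous binary treatments have been handled through joint normality (Heckman, 1978), joint symmetry in an index model (Chen, 1999), heteroskedasticity (Lewbel, 2018), and a nonlinear first stage (Gao and Wang, 2023). Cai et al. (2025) characterize identification for general classes of outcome laws and selection rules. Their application to confounding requires that the probability of treatment given the potential outcome stay away from zero and one. We need no such bound, no selection equation, and no variation in the first stage.

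Symmetry is also known to identify two-component location mixtures (Bordes, Mottelet and Vandekerkhove, 2006; Dong and Lewbel, 2011), and Butucea and Vandekerkhove (2014) exploit it through characteristic functions. There the binary variable is hidden and independent of the error, whereas here it is observed and arbitrarily dependent. Rates governed by the decay of a characteristic function are familiar from deconvolution (Fan, 1991) and mean-shift contamination (Kotekal and Gao, 2024). The lattice of frequencies that we use appears in the theory of dithered quantization (Schuchman, 1964). To our knowledge, the confidence set and the minimax results below are new.

Section 2 describes the model and the confidence set. Section 3 gives the upper and lower bounds. Section 4 presents the extensions, and Section 5 concludes. Proofs are in the Supplement.

## 2 Fuzzy regression discontinuity and symmetric errors

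### 2.1 Setup and notation

We observe $(Y_i,X_i,T_i)$, $i=1,\dots,n$, where $Y_i$ is the outcome, $X_i$ is the running variable with cutoff $0$, and $T_i\in\{0,1\}$ is the treatment. The model is

$$Y_i=m(X_i)+\tau T_i+\epsilon_i. \tag{1}$$

The dependence between $T_i$ and $\epsilon_i$ is unrestricted. Write

$$p(x)=P(T=1\mid X=x),\qquad \varphi(t\mid x)=E(e^{\mathrm it\epsilon}\mid X=x).$$

Fix $\kappa\in(0,1/4)$ and $M,v\in(0,\infty)$. Let $\lambda:\mathbb R\to[0,1]$ be even, continuous, and nonincreasing on $[0,\infty)$.

**Assumption 1.** The observations are i.i.d. The variable $X$ takes values in $[-1,1]$ and has a density that is at least $\kappa$ there.

**Assumption 2.** On each of $[-1,0)$ and $[0,1]$, the derivatives of $m$ and $p$ are bounded by $M$ and are $M$-Lipschitz. The function $m$ is continuous at $0$.

**Assumption 3.** $\kappa\le p(x)\le1-\kappa$ for $x\ge0$.

**Assumption 4.** Given $X=x$, the error is symmetric about zero with variance at most $v$, and $\varphi(t\mid x)\ge\lambda(t)$ for all $t$.

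Assumptions 1 and 2 are standard. Assumption 3 requires noncompliance on one side of the cutoff only. Assumption 4 lets the scale and shape of the error change with $x$ in any manner that respects the two bounds. Every scale mixture of centered normals has a positive characteristic function, and this family contains all five distributions of Huang and Zhan. When $p$ jumps at $0$, the parameter $\tau$ is the usual fuzzy RD estimand.

Let $\mathcal P(\lambda,d)$ be the set of models that satisfy these assumptions and $|p(0+)-p(0-)|\ge d$. Fix $\alpha\in(0,1/2)$. The minimax error is

$$\mathcal R_n(\lambda,d)=\inf\Big\{s:\ \text{some estimator }\hat\tau\text{ has }\sup_{P\in\mathcal P(\lambda,d)}P(|\hat\tau-\tau|>s)\le\alpha\Big\}.$$

It is also the smallest half-length of a fixed-length confidence interval with uniform coverage $1-\alpha$.

### 2.2 A periodicity argument

Take a hypothesized effect $\theta\ne\tau$ and put $\Delta=\tau-\theta$. Given $X=x$, the centered null-restricted outcome is

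$$U_\theta=Y-\theta T-E(Y-\theta T\mid X=x)=\epsilon+\Delta\{T-p(x)\}.$$

Its distribution depends on the unknown selection rule. At the frequency $t=2\pi/\Delta$, however, $e^{\mathrm it\Delta T}=1$ for both values of $T$. Selection drops out, and

$$E\big(e^{2\pi\mathrm iU_\theta/\Delta}\mid X=x\big)=e^{-2\pi\mathrm ip(x)}\,\varphi(2\pi/\Delta\mid x). \tag{2}$$

If $0<p(x)<1$ and $\varphi(\cdot\mid x)>0$, the right side is not a nonnegative real number. So $\tau$ is the only value of $\theta$ for which $U_\theta$ has a nonnegative characteristic function. In a sharp design the phase factor in (2) equals one, so the information comes from noncompliance.

Positivity cannot be dropped. Let $U_1,U_2$ be independent and uniform on $(-1/2,1/2)$, and take $\epsilon=\Delta(U_1+U_2)$ and $T=1\{U_1<p-1/2\}$. Then $U_1+T-p$ is again uniform on $(-1/2,1/2)$. Hence $\tau$ and $\tau-\Delta$ describe the same data with the same symmetric error law.

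### 2.3 A confidence set that needs no first stage

Split the sample into halves of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Partition $[0,1]$ into $J=\lceil n^{1/4}\rceil$ equal bins. Let $I$ index the observations in the second half with $X_i\ge0$, and let $N=|I|$. For $i\in I$, let $\bar Y_i$ and $\bar T_i$ be the first-half averages of $Y$ and $T$ in the bin containing $X_i$, with empty averages set to zero. Define

$$R_i(\theta)=Y_i-\bar Y_i-\theta(T_i-\bar T_i),\qquad S(\theta,t)=\frac1N\sum_{i\in I}\sin\{\pi\bar T_i+tR_i(\theta)\}. \tag{3}$$

At $t=2\pi/(\tau-\theta)$ we have $tR_i(\theta)=tR_i(\tau)+2\pi T_i-2\pi\bar T_i$. Therefore, in every sample,

$$S(\theta,t)=-S(\tau,-t)\qquad\text{at } t=\frac{2\pi}{\tau-\theta}. \tag{4}$$

The statistic $S(\tau,\cdot)$ is nonnegative up to sampling noise, so (4) makes every wrong value of $\theta$ produce the opposite sign somewhere. With $B_n=(n/\log n)^{1/4}$ and $\hat\eta=4\sqrt{(\log n)/N}$, let

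$$C_n=\{\theta:\ S(\theta,t)\ge-\hat\eta\ \text{ for all }|t|\le B_n\}.$$

This set does not depend on $\lambda$, $\kappa$, $M$ or $v$. Its size is controlled by the highest frequency at which $\lambda$ exceeds the noise level,

$$t_n=\sup\big\{t\in[0,B_n]:\ \lambda(t)>32\kappa^{-3/2}\sqrt{(\log n)/n}\big\},\qquad \sup\emptyset=0.$$

**Theorem 1.** Uniformly over $\mathcal P(\lambda,0)$, with probability tending to one,

$$\tau\in C_n\subset[\tau-2\pi/t_n,\ \tau+2\pi/t_n].$$

Taking $\lambda\equiv0$ shows that coverage needs only a nonnegative characteristic function. If $\lambda>0$, then $t_n\to\infty$ and the set shrinks uniformly over all first stages and all selection rules.

## 3 Inference at any first-stage strength

### 3.1 An upper bound

We now add the information in the jump. Let $h=n^{-1/5}$. For a variable $W$, draw the line through the sample means of $(X,W)$ on $[0,h]$ and on $[2h,3h]$. Do the same on $[-h,0)$ and $[-3h,-2h]$. Let $\hat D(W)$ be the right intercept minus the left intercept. The corresponding Anderson–Rubin set is

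$$A_n=\{\theta:\ |\hat D(Y)-\theta\hat D(T)|\le Kn^{-2/5}\}.$$

Let $\hat\tau$ be the midpoint of the smallest closed interval containing $C_n\cap A_n$, and set $\hat\tau=0$ if that midpoint is undefined.

**Theorem 2.** Let $\lambda>0$. There is a constant $K=K(\alpha,\kappa,M,v)$ such that, for all large $n$ and all $d\in[0,1/2]$,

$$\sup_{P\in\mathcal P(\lambda,d)}P\Big(|\hat\tau-\tau|>\min\Big\{\frac{\pi}{t_n},\ \frac{2Kn^{-2/5}}{d}\Big\}\Big)\le\alpha .$$

### 3.2 A lower bound

Identity (2) uses a single frequency, so one might expect other features of the data to do much better. The next theorem shows that they cannot. A suitable selection rule hides a change of $\Delta$ in the effect, apart from the evidence at the cutoff and at multiples of the frequency $2\pi/\Delta$.

Let $f$ be a symmetric, everywhere positive, log-concave density with variance at most $v$. Suppose that it has finite Fisher information and that $f'$ has bounded variation. Normal, logistic and Laplace densities are examples. Write $\varphi_f$ for its characteristic function, and set

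$$\omega(\Delta)^2=2\sum_{k\ge1}\varphi_f(2\pi k/\Delta)^2 .$$

**Theorem 3.** Suppose $\varphi_f\ge\lambda$. There are constants $c,C>0$, depending only on $f$, $\kappa$ and $M$, with the following property. If $0<\Delta\le c$, $\omega(\Delta)\le c$ and $d\in[0,1/2]$, then $\mathcal P(\lambda,d)$ contains two models whose effects differ by $\Delta$ and whose samples of size $n$ are within total variation distance

$$C\sqrt{n\{\omega(\Delta)^2+(d\Delta)^{5/2}\}}. \tag{5}$$

In both models $\epsilon$ is independent of $X$ and has density $f$. For $d=0$, both can be chosen with constant $p$. Whenever (5) is less than $1-2\alpha$, we have $\mathcal R_n(\lambda,d)\ge\Delta/2$.

### 3.3 Minimax error for five error distributions

We apply the two theorems to the distributions in Table 1 of Huang and Zhan (2022).

**Table 1. Minimax error without a first stage**

| Error distribution | $\lambda(t)$ | $\rho_n$ |
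|---|---|---|
| 1. $N(0,1)$ | $e^{-t^2/2}$ | $\pi/\sqrt{\log n}$ |
| 2. Laplace | $(1+t^2)^{-1}$ | $n^{-1/4}$, up to a logarithm |
| 3. $t_3$ | $(1+\sqrt3\lvert t\rvert)e^{-\sqrt3\lvert t\rvert}$ | $2\sqrt3\,\pi/\log n$ |
| 4. $0.95N(0,1)+0.05N(0,3^2)$ | $0.95e^{-t^2/2}+0.05e^{-9t^2/2}$ | $\pi/\sqrt{\log n}$ |
| 5. $0.95N(0,1)+0.05N(0,10^2)$ | $0.95e^{-t^2/2}+0.05e^{-50t^2}$ | $\pi/\sqrt{\log n}$ |

**Corollary 1.** Let $v\ge6$, so that all five distributions satisfy the variance bound. Take $\lambda$ and $\rho_n$ from Table 1.

(a) For Distributions 1, 3, 4 and 5, uniformly in $d\in[0,1/2]$,

$$\mathcal R_n(\lambda,d)\asymp\min\{\rho_n,\ n^{-2/5}/d\}.$$

Moreover, $\mathcal R_n(\lambda,d_n)/\rho_n\to1$ whenever $n^{2/5}d_n\rho_n\to0$.

(b) For Distribution 2, uniformly in $d\in[0,1/2]$,

$$\min\{n^{-1/4},\ n^{-2/5}/d\}\ \lesssim\ \mathcal R_n(\lambda,d)\ \lesssim\ \min\{(\log n/n)^{1/4},\ n^{-2/5}/d\}.$$

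The same estimator $\hat\tau$ attains all the upper bounds, including the exact constants.

**Remark 1.** The exact constants cover the whole weak-identification range $d_n=O(n^{-2/5})$. The lower bound holds even if the error density is known and the error is independent of $X$. Thus, for normal errors, allowing an unknown and $x$-dependent error law costs nothing to first order.

**Remark 2.** The gain extends to designs that would usually be called strongly identified. With Laplace errors and $d=n^{-1/5}$, the first-stage $t$-statistic diverges and the ratio estimator has error of order $n^{-1/5}$. The error of $\hat\tau$ is at most of order $(\log n/n)^{1/4}$. For fixed $d>0$, on the other hand, symmetry does not improve the worst-case rate $n^{-2/5}$.

**Remark 3.** The normal distribution is least favorable among normal scale mixtures with variance at most $\sigma^2$. By Jensen's inequality each has characteristic function at least $e^{-\sigma^2t^2/2}$. The proof of Corollary 1 then gives the minimax error $(1+o(1))\pi\sigma/\sqrt{\log n}$ over this family when $d=0$.

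## 4 Extensions

### 4.1 Effects that vary with the running variable

RD analyses usually let the effect depend on $X$. Replace (1) by

$$Y_i=m(X_i)+\tau(X_i)T_i+\epsilon_i, \tag{6}$$

where $\tau(\cdot)$ satisfies the conditions imposed on $m$ in Assumption 2. The estimand is $\tau(0)$.

The informative frequency now depends on $x$, so we let both arguments of $S$ be functions. Put $L=\log n$ and keep only the observations with $X\in[0,L^{-2}]$. Let $\bar Y$ and $\bar T$ be their first-half averages, and let $I$ index the $N$ observations in the second half. Define

$$S(\theta,t)=\frac1N\sum_{i\in I}\sin\big[\pi\bar T+t(X_i)\{Y_i-\bar Y-\theta(X_i)(T_i-\bar T)\}\big].$$

Let $\mathcal T$ be the set of functions on $[0,L^{-2}]$ whose supremum norm and total variation are both at most $L$. In place of $C_n$, use

$$C_n'=\{\theta(0):\ \theta(\cdot)\text{ is }M\text{-Lipschitz and }S(\theta,t)\ge-L^3/\sqrt n\ \text{ for all }t\in\mathcal T\}.$$

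**Theorem 4.** Corollary 1(a), including the exact constants, holds for estimating $\tau(0)$ in model (6). The upper bounds are attained by the midpoint estimator based on $C_n'\cap A_n$, for a suitable $K$.

### 4.2 Root-n estimation under nondegenerate selection

The rates in Table 1 are worst cases over selection rules. For a fixed rule, $C_n$ can be used to select the correct root of a moment equation.

Return to model (1). Sort the sample by $X$ and form $k=\lfloor n/3\rfloor$ consecutive triples. For a variable $W$, let $W_j^*=2W_{(3j-1)}-W_{(3j-2)}-W_{(3j)}$. This contrast almost removes $m$ and preserves symmetry. It combines the differencing of Yatchew (1997) with the triples of Randles et al. (1980). Let $\tilde\tau$ minimize $|Q(\theta)|$ over $C_n$, where

$$Q(\theta)=\frac1k\sum_{j=1}^k\sin(Y_j^*-\theta T_j^*).$$

With $\chi(t\mid x)=E\{T\cos(t\epsilon)\mid X=x\}$, define

$$\gamma(x)=2\varphi(1\mid x)\{\chi(2\mid x)\varphi(1\mid x)-\chi(1\mid x)\varphi(2\mid x)\}.$$

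**Theorem 5.** Fix a model in $\mathcal P(\lambda,0)$ with $\lambda>0$. Suppose that $\varphi(t\mid\cdot)$ and $\chi(t\mid\cdot)$ are uniformly continuous on each side of the cutoff for $t=1,2$, and that $E\gamma(X)\ne0$. Then $\tilde\tau-\tau=O_p(n^{-1/2})$.

Since $\tilde\tau\in C_n$, it also keeps the uniform bound $2\pi/t_n$ of Theorem 1.

For an example, let $T=1\{V\le z(X)\}$, where $(\epsilon,V)$ is standard bivariate normal with correlation $\varrho$ and independent of $X$. With $\phi$ the standard normal density,

$$\gamma(x)=2e^{-3}\phi(z(x))\int_{|\varrho|}^{2|\varrho|}e^{u^2/2}\sin\{z(x)u\}\,du. \tag{7}$$

This is positive when $\varrho\ne0$ and $0<z(x)\le\pi/2$, which covers treatment probabilities in $(0.5,0.94]$. In such designs $\tilde\tau$ converges faster than $n^{-2/5}$ whether or not there is a discontinuity. Endogeneity is essential to this gain, since $\gamma\equiv0$ when $T$ and $\epsilon$ are independent given $X$.

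## 5 Conclusions

In a fuzzy RD design, a symmetric structural error with a positive characteristic function permits uniformly consistent estimation with no first stage. The attainable accuracy is governed by the frequency at which the characteristic function falls to about $n^{-1/2}$. For normal errors this accuracy is poor in the worst case, so a strong first stage remains valuable.

The results are asymptotic, and the tuning constants were chosen for the proofs rather than for finite-sample use. The effect may vary with the running variable but not with unobservables. We have not closed the logarithmic gap for Laplace errors, or found the exact constant when $n^{-2/5}/d$ and $\rho_n$ are of the same order.

---

# Supplementary Material

## S.1 Notation

An event holds *with high probability* if its probability tends to one uniformly over the class under consideration. Let $\mathcal F$ be the $\sigma$-field generated by the first half of the sample and all the $X_i$.

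For densities $g_1,g_2$, let $H(g_1,g_2)=\|\sqrt{g_1}-\sqrt{g_2}\|_2$ be the Hellinger distance. We use four standard facts:

- Total variation distance is at most $H$.
- $H^2(P^n,P'^n)\le nH^2(P,P')$.
- $H$ does not increase when the same Markov kernel is applied to both laws.
- If $f$ has Fisher information $\mathcal I$, then $H(f,f(\cdot-\delta))\le|\delta|\sqrt{\mathcal I}/2$.

## S.2 Lemmas and proofs for Theorems 1 to 3 and Corollary 1

**Lemma 1.** Let $\eta_n=8\sqrt{(\log n)/(\kappa n)}$. With high probability over $\mathcal P(\lambda,0)$, we have $\hat\eta\le\eta_n$ and

$$S(\tau,t)\ge\kappa\lambda(t)/2-\hat\eta\qquad\text{for all }|t|\le B_n .$$

*Proof.* By Assumption 1 and Chernoff's bound, with high probability $N\ge\kappa n/4$ and every bin contains at least $\kappa n/(4J)$ first-half observations. In particular $\hat\eta\le\eta_n$. Hoeffding's inequality, Assumption 3 and a union bound over the bins then give, with high probability,

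$$\kappa/2\le\bar T_i\le1-\kappa/2\qquad\text{for all }i\in I. \tag{A.1}$$

Write $R_i(\tau)=\epsilon_i+e_i$. Here $e_i=m(X_i)-\bar m_i-\bar\epsilon_i$ is $\mathcal F$-measurable, and bars denote first-half bin averages. We have

$$B_n|m(X_i)-\bar m_i|\le B_nM/J\le M(\log n)^{-1/4}.$$

Given the running variables, each bin average of the errors has mean zero and variance at most $4Jv/(\kappa n)$. By Chebyshev's inequality, the probability that any of the $J$ averages exceeds $\pi\kappa/(8B_n)$ in absolute value is $O(J^2B_n^2/n)=O((\log n)^{-1/2})$. Hence, with high probability,

$$B_n\max_{i\in I}|e_i|\le\pi\kappa/4. \tag{A.2}$$

Events (A.1) and (A.2) belong to $\mathcal F$. On them, the angle $\pi\bar T_i+te_i$ lies in $[\pi\kappa/4,\ \pi-\pi\kappa/4]$ for $|t|\le B_n$, so its sine is at least $\kappa/2$. By symmetry of the errors,

$$E\{S(\tau,t)\mid\mathcal F\}=\frac1N\sum_{i\in I}\sin(\pi\bar T_i+te_i)\,\varphi(t\mid X_i)\ \ge\ \kappa\lambda(t)/2. \tag{A.3}$$

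Given $\mathcal F$, the summands of $S(\tau,t)$ are independent and lie in $[-1,1]$. At a fixed $t$, Hoeffding's inequality bounds the probability of a deviation larger than $\hat\eta/2$ by $2n^{-2}$. A union bound handles a grid of mesh $1/n$ in $[-B_n,B_n]$.

Finally, $S(\tau,\cdot)$ is Lipschitz with constant $N^{-1}\sum_i|R_i(\tau)|$, whose conditional mean is at most $\sqrt v+1$. The same number is a Lipschitz constant for $E\{S(\tau,\cdot)\mid\mathcal F\}$. By Markov's inequality, passing from the grid to all $t$ adds at most $n^{-1/2}\le\hat\eta/2$ with high probability. ∎

**Proof of Theorem 1.** Work on the event of Lemma 1. Since $\lambda\ge0$, we have $\tau\in C_n$. Suppose $|\theta-\tau|>2\pi/t_n$, and put $t=2\pi/(\tau-\theta)$. Then $|t|<t_n\le B_n$, and the definition of $t_n$ gives $\kappa\lambda(t)/2>2\eta_n\ge2\hat\eta$. By (4),

$$S(\theta,t)=-S(\tau,-t)\le-\kappa\lambda(t)/2+\hat\eta<-\hat\eta .$$

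Thus $\theta\notin C_n$. ∎

**Lemma 2.** Suppose $W$ has conditional variance at most $v'$, and its conditional mean $\mu$ has an $M'$-Lipschitz derivative on each side of $0$. There is $K=K(\alpha,\kappa,M',v')$ such that, uniformly,

$$P\big(|\hat D(W)-\{\mu(0+)-\mu(0-)\}|>Kn^{-2/5}\big)\le\alpha/3+o(1).$$

*Proof.* With high probability each of the four intervals contains at least $\kappa nh/2$ observations. Condition on running variables with this property. Use subscripts 1 and 2 for means over $[0,h]$ and $[2h,3h]$. The right intercept is

$$(1+a)\bar W_1-a\bar W_2,\qquad a=\bar X_1/(\bar X_2-\bar X_1)\in[0,1].$$

It is exact for linear functions. Its bias is therefore at most $6M'h^2$, and its variance is at most $10v'/(\kappa nh)$. The left intercept obeys the same bounds. The conditional mean squared error of $\hat D(W)$ is thus $O(n^{-4/5})$, and Chebyshev's inequality gives the claim. ∎

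**Proof of Theorem 2.** Apply Lemma 2 to $T$ and to $Y-\tau T$, whose conditional mean $m$ has no jump. Take the larger of the two constants as $K$. For large $n$, both error bounds and the conclusion of Theorem 1 hold together with probability at least $1-\alpha$.

On this event $\tau\in C_n\cap A_n$. Every other point of $C_n\cap A_n$ lies within

$$s=\min\{2\pi/t_n,\ 2Kn^{-2/5}/|\hat D(T)|\}$$

of $\tau$. The infimum of the set lies in $[\tau-s,\tau]$ and its supremum lies in $[\tau,\tau+s]$. Hence $|\hat\tau-\tau|\le s/2$.

If $d\ge2Kn^{-2/5}$, then $|\hat D(T)|\ge d/2$ and the claim follows. Otherwise $2Kn^{-2/5}/d>1\ge\pi/t_n$ for large $n$, and the bound $\pi/t_n$ suffices. ∎

The next lemma shows that a log-concave density is very close to one for which the effect is not identified.

**Lemma 3.** Let $f$ be as in Section 3.2 and let $\Delta>0$. There is a density $\tilde f$ with $H(f,\tilde f)\le\omega(\Delta)$ and the following property. For every $r\in[0,1]$ there is a pair $(Z,T)$, with $T$ binary and $P(T=1)=r$, such that both $Z$ and $Z+\Delta(T-r)$ have density $\tilde f$.

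*Proof.* Let $w(y)=\Delta\sum_{j\in\mathbb Z}f(y+j\Delta)$. This function is $\Delta$-periodic, bounded, and bounded away from zero. Its Fourier coefficients are $\varphi_f(2\pi k/\Delta)$, $k\in\mathbb Z$. Put $\tilde f=f/w$.

Since $\Delta\sum_j\tilde f(y+j\Delta)=1$, we have $\int\tilde f g=\Delta^{-1}\int_0^\Delta g$ for every bounded $\Delta$-periodic $g$. So $\tilde f$ is a density, and Parseval's identity gives

$$H^2(f,\tilde f)=\int\tilde f\,(\sqrt w-1)^2\le\frac1\Delta\int_0^\Delta(w-1)^2=\omega(\Delta)^2 .$$

Next let $F_-(y)=\sum_{j\ge0}f(y-j\Delta)$ and $F_+(y)=\sum_{k\ge1}f(y+k\Delta)$, and define

$$G(y)=\sum_{j\ge0}\tilde f(y-j\Delta)=\frac1\Delta\,\frac{F_-(y)}{F_-(y)+F_+(y)} .$$

For $y<y'$, $j\ge0$ and $k\ge1$, log-concavity gives

$$f(y'-j\Delta)f(y+k\Delta)\ge f(y-j\Delta)f(y'+k\Delta).$$

Summing over $j$ and $k$ shows that $F_-/F_+$ is nondecreasing. Hence so is $G$, and the functions

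$$g_1(y)=G(y)-G(y-r\Delta),\qquad g_0(y)=G(y-r\Delta)-G(y-\Delta)$$

are nonnegative. Their sum is $G(y)-G(y-\Delta)=\tilde f(y)$.

Let $(Z,T)$ have joint density $g_\ell(y)$ at $(y,\ell)$. Then $Z$ has density $\tilde f$, and $Z+\Delta(T-r)$ has density

$$g_1(y-\Delta+r\Delta)+g_0(y+r\Delta)=G(y)-G(y-\Delta)=\tilde f(y).$$

The two variables have the same finite mean, so $P(T=1)=r$. ∎

**Proof of Theorem 3.** Write $\omega=\omega(\Delta)$. For the pair in Lemma 3, let $Z'=Z+\Delta(T-r)$ and define the selection rules

$$s_{0,r}(y)=P(T=1\mid Z=y),\qquad s_{1,r}(y)=P(T=1\mid Z'=y).$$

*The two models.* Put $d'=\frac54(d+2\omega)$ if $d>0$, and $d'=0$ if $d=0$. For small $c$ we have $d'\le3/4$. Let $c_0>0$ be a small constant, chosen below, and let $b=\sqrt{\Delta d'/c_0}$. Define

$$r(x)=\tfrac34-d'\,1\{x<0\},\qquad \delta(x)=c_0(b+x)_+^2\,1\{x<0\}.$$

In both models $X$ is uniform on $[-1,1]$, and $\epsilon$ is independent of $X$ with density $f$. The models are

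$$P_0:\quad Y=\epsilon,\qquad P(T=1\mid X,\epsilon)=s_{0,r(X)}(\epsilon);$$

$$P_1:\quad Y=\Delta r(X)+\delta(X)-\Delta T+\epsilon,\qquad P(T=1\mid X,\epsilon)=s_{1,r(X)}(\epsilon+\delta(X)).$$

Their effects are $0$ and $-\Delta$.

*Membership in the class.* Assumptions 1 and 4 hold by construction. Under $P_1$, the function $m=\Delta r+\delta$ is continuous at $0$ because $\delta(0-)=\Delta d'$. If $c\le c_0$, then $b\le1$. On each side, $\delta'$ is then bounded by $2c_0$ and is $2c_0$-Lipschitz.

Under $P_0$, the function $p(x)=\int f s_{0,r(x)}$ is constant on each side. It lies within $\omega$ of $\int\tilde f s_{0,r(x)}=r(x)$. Under $P_1$, we have $p(x)=\psi_{r(x)}(\delta(x))$, where

$$\psi_r(u)=\int f(y-u)\,s_{1,r}(y)\,dy .$$

Here $|\psi_r(0)-r|\le\omega$ and $|\psi_r'|\le\|f'\|_1$. Also $\psi_r'$ is Lipschitz, with constant at most the total variation of $f'$. So Assumption 2 holds in both models once $c_0=c_0(f,M)$ is small enough.

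On the right of the cutoff, $|p-3/4|\le\omega$ in both models, which gives Assumption 3 for small $c$. If $d>0$ and $\Delta\|f'\|_1\le1/5$, the jump of $p$ in either model is at least

$$d'-2\omega-\|f'\|_1\Delta d'\ \ge\ \tfrac45d'-2\omega=d .$$

If $d=0$, then $\delta\equiv0$ and $p$ is constant. Thus $P_0,P_1\in\mathcal P(\lambda,d)$.

*Distance.* Fix $x$ and write $r=r(x)$. Consider two Markov kernels with a real input $y$:

- The first draws $T$ with success probability $s_{0,r}(y)$ and returns $(y,T)$.
- The second draws $T$ with success probability $s_{1,r}(y)$ and returns $(y-\Delta(T-r),T)$.

By Lemma 3, both kernels map $\tilde f$ to the law of $(Z,T)$. The first maps $f$ to the law of $(Y,T)$ given $X=x$ under $P_0$. The second maps $f(\cdot-\delta(x))$ to the corresponding law under $P_1$. The Hellinger distance between these conditional laws is therefore at most

$$H(f,\tilde f)+H(\tilde f,f(\cdot-\delta(x)))\le2\omega+\delta(x)\sqrt{\mathcal I}/2 .$$

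Now $\int\delta^2=c_0^2b^5/5$, which is a constant times $(\Delta d')^{5/2}$. This is at most a constant times $(\Delta d)^{5/2}+\omega^2$. Squaring the last display, integrating over $x$ and passing to $n$ observations gives (5).

Finally, suppose an estimator has error at most $s<\Delta/2$ with probability at least $1-\alpha$ under both models. The two events concerned are disjoint. The total variation distance is then at least $1-2\alpha$, which proves the last assertion. ∎

**Proof of Corollary 1.** The definition of $t_n$ gives

- $t_n\sim\sqrt{\log n}$ for Distributions 1, 4 and 5;
- $t_n\sim(\log n)/(2\sqrt3)$ for Distribution 3;
- $t_n\asymp(n/\log n)^{1/4}$ for Distribution 2.

Theorem 2 now yields all the upper bounds.

For the lower bounds we choose $f$ with $\varphi_f\ge\lambda$. For Distributions 1, 4 and 5, take the standard normal density. For Distribution 3, take the logistic density with unit variance. With $u=\sqrt3|t|$, its characteristic function is $u/\sinh u$. The inequality $u/\sinh u\ge(1+u)e^{-u}$ is equivalent to $u\ge\tanh u$, so $\varphi_f\ge\lambda$.

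In these four cases, fix $\zeta>0$ and put $\Delta_n=2\rho_n/(1+\zeta)$. Then $\omega(\Delta_n)^2=O(n^{-(1+\zeta)^2})$ for the normal density, and $\omega(\Delta_n)^2=O(n^{-1-\zeta}\log^2n)$ for the logistic density. Both are $o(1/n)$. If $n^{2/5}d_n\rho_n\to0$, then (5) tends to zero, so $\mathcal R_n\ge\rho_n/(1+\zeta)$ for large $n$. Letting $\zeta\downarrow0$ gives the exact constants.

For Distribution 2, take the Laplace density itself. Then $\omega(\Delta)^2=O(\Delta^4)$, and we put $\Delta_n=c_1n^{-1/4}$ for a small constant $c_1$.

In all five cases $\omega$ is increasing in $\Delta$. For general $d$, take $\Delta=\min\{\Delta_n,\ c_1n^{-2/5}/d\}$. If $c_1$ is small enough and $n$ is large, (5) is below $1-2\alpha$ for every $d$. Theorem 3 gives the remaining lower bounds. ∎

## S.3 Proofs for the extensions

**Proof of Theorem 4.** Model (6) contains model (1), so the lower bounds carry over. For the upper bounds, write

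$$R_i=Y_i-\bar Y-\tau(X_i)(T_i-\bar T)=\epsilon_i+e_i .$$

The term $e_i$ is $\mathcal F$-measurable, and $|e_i|\le2ML^{-2}+|\bar\epsilon|$. With high probability each half of the sample has at least $\kappa n/(4L^2)$ observations in the window. As in Lemma 1, with high probability $\bar T\in[\kappa/2,1-\kappa/2]$ and $L\max_i|e_i|\le\pi\kappa/4$. On these events the calculation in (A.3) gives

$$E\{S(\tau,t)\mid\mathcal F\}\ge\kappa\lambda(\|t\|_\infty)/2\qquad\text{for all }t\in\mathcal T. \tag{A.4}$$

Let $\xi_i$ be independent random signs. The contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) states that, for a 1-Lipschitz $g$ with $g(0)=0$ and a bounded set $\mathcal U\subset\mathbb R^N$,

$$E\sup_{u\in\mathcal U}\Big|\sum_i\xi_ig(u_i)\Big|\le2E\sup_{u\in\mathcal U}\Big|\sum_i\xi_iu_i\Big| .$$

Apply it after symmetrization, with $g(u)=\sin(\pi\bar T+u)-\sin(\pi\bar T)$. Order the observations in $I$ by $X_i$, and take all expectations conditionally on $\mathcal F$. Then

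$$
\begin{aligned}
E\sup_{t\in\mathcal T}|S(\tau,t)-ES(\tau,t)|
&\le\frac4N\,E\sup_{t\in\mathcal T}\Big|\sum_i\xi_iR_i\,t(X_i)\Big|\\
&\le\frac{8L}N\,E\max_{j\le N}\Big|\sum_{i\le j}\xi_iR_i\Big|
\ \le\ 16L\sqrt{\frac{v+1}N}.
\end{aligned}
$$

The second step is summation by parts, and the third is Doob's $L^2$ inequality. The bound is $O(L^2/\sqrt n)$, so with high probability the supremum is at most $\eta'=L^3/\sqrt n$. Together with (A.4), this gives $\tau(0)\in C_n'$.

Now fix $\zeta>0$. Let $\theta(\cdot)$ be $M$-Lipschitz with $|\theta(0)-\tau(0)|>2(1+2\zeta)\rho_n$. Since $L^{-2}=o(\rho_n)$, for large $n$ we have $|\theta(x)-\tau(x)|\ge2(1+\zeta)\rho_n$ throughout the window. Put

$$t(x)=\frac{2\pi}{\tau(x)-\theta(x)} .$$

Then $\|t\|_\infty\le\pi/\{(1+\zeta)\rho_n\}\le L$. Also $|t'|\le Mt^2/\pi$ almost everywhere, so the total variation of $t$ is at most $M/\pi\le L$. Thus $\pm t\in\mathcal T$.

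For each of the four distributions, $\lambda(\|t\|_\infty)\ge0.95\,n^{-1/\{2(1+\zeta)\}}$. This exceeds $4\eta'/\kappa$ for large $n$, so $S(\tau,-t)>\eta'$. Identity (4) holds term by term, and gives $S(\theta,t)<-\eta'$. Hence, with high probability, $C_n'$ lies within $2(1+2\zeta)\rho_n$ of $\tau(0)$.

Finally, $Y-\tau(0)T$ has conditional variance at most $2v+2M^2$. Its conditional mean is $m(x)+\{\tau(x)-\tau(0)\}p(x)$. This function is continuous at $0$, and on each side its derivative is Lipschitz with a constant depending only on $M$. Lemma 2 therefore applies. The proof of Theorem 2 goes through with $(1+2\zeta)\rho_n$ in place of $\pi/t_n$. Since $\zeta$ is arbitrary, the theorem follows. ∎

**Proof of Theorem 5.** We have $Y_j^*-\tau T_j^*=\epsilon_j^*+m_j^*$. The sum $\sum_j|m_j^*|$ is at most the total variation of $m$, and so at most $2M$. Given the running variables, the $\epsilon_j^*$ are independent and symmetric. Hence $Q(\tau)=O_p(n^{-1/2})$, and

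$$Q'(\tau)=-\frac1k\sum_jT_j^*\cos\epsilon_j^*+O(1/n).$$

The summands are conditionally independent and bounded by 2. For a triple located at $x_1\le x_2\le x_3$, the conditional mean of $T_j^*\cos\epsilon_j^*$ is

$$2\chi(2\mid x_2)\varphi(1\mid x_1)\varphi(1\mid x_3)-\varphi(2\mid x_2)\{\chi(1\mid x_1)\varphi(1\mid x_3)+\varphi(1\mid x_1)\chi(1\mid x_3)\}.$$

This equals $\gamma(x)$ when all three points equal $x$. The largest spacing between the $X_i$ tends to zero in probability, and at most one triple straddles the cutoff. By uniform continuity, the average of the conditional means is $n^{-1}\sum_i\gamma(X_i)+o_p(1)$. Therefore $Q'(\tau)\to-\Gamma$ in probability, where $\Gamma=E\gamma(X)\ne0$.

Since $|Q''|\le4$, with probability tending to one $Q'$ has constant sign and $|Q'|\ge|\Gamma|/2$ on the interval $|\theta-\tau|\le|\Gamma|/16$. By Theorem 1, with probability tending to one the closed set $C_n$ contains $\tau$ and lies in this interval. On these events

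$$\tfrac12|\Gamma|\,|\tilde\tau-\tau|\le|Q(\tilde\tau)-Q(\tau)|\le2|Q(\tau)|=O_p(n^{-1/2}).$$

This proves the theorem. ∎

**Derivation of (7).** Write $z=z(x)$ and $q(u)=e^{u^2/2}\int_{-\infty}^z\cos(us)\phi(s)\,ds$. Conditioning on $V$ gives $\chi(t\mid x)=e^{-t^2/2}q(|\varrho|t)$. Hence $\gamma(x)=2e^{-3}\{q(2|\varrho|)-q(|\varrho|)\}$. Integration by parts gives $q'(u)=e^{u^2/2}\phi(z)\sin(uz)$, and (7) follows.
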